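# Curvature Makes Saddle Points Harder to Escape: Tight Stochastic Complexity on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Gao showed that perturbed stochastic recursive gradient has the same query bound on a Riemannian manifold as in Euclidean space. We ask whether the optimal complexity is also the same, and show that it is not. On complete manifolds with sectional curvature in $[-\kappa^2,\kappa^2]$, where $1\le\kappa\le1/\delta$, finding an $(\epsilon,\delta)$-second-order critical point can require $\widetilde\Omega(\epsilon^{-3}+\kappa\epsilon^{-2}\delta^{-1}+\kappa^2\delta^{-3})$ queries when all smoothness and noise constants equal one. This holds for randomized algorithms that know the manifold, see sampled gradients and Hessians, and reuse samples. We also give an algorithm, which shows that the worst case over manifolds is $\widetilde\Theta(\epsilon^{-3}+\epsilon^{-2}\delta^{-2}+\delta^{-5})$. The mixed term, recently shown to be removable in Euclidean space, is therefore necessary on manifolds.

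## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold. We study the non-convex problem

$$\min_{x\in\mathcal M}F(x):=\mathbb E_\omega[f(x;\omega)].\tag{1}$$

It is a *finite sum* if $\omega$ is uniform on $n$ indices, and *online* in general. The goal is an $(\epsilon,\delta)$-second-order critical point, meaning that $\|\mathrm{grad}F(x)\|\le\epsilon$ and $\lambda_{\min}(\mathrm{Hess}F(x))\ge-\delta$.

Han and Gao (2020) solve (1) by running perturbed recursive gradient steps inside tangent balls of radius $D$. Their method, PRSRG, uses $\widetilde{\mathcal O}(\sqrt n\,\epsilon^{-2}+\sqrt n\,\delta^{-4}+n\delta^{-3})$ gradients on finite sums. Online, for $\epsilon\le\delta^2$, it uses $\widetilde{\mathcal O}(\epsilon^{-3}+\epsilon^{-2}\delta^{-3}+\epsilon^{-1}\delta^{-4})$. These are the Euclidean bounds of Li (2019), and they contain neither $D$ nor the curvature.

The Euclidean online problem is now well understood. Fang et al. (2018) and Arjevani et al. (2020) obtained $\widetilde{\mathcal O}(\epsilon^{-3}+\epsilon^{-2}\delta^{-2}+\delta^{-5})$. Wu et al. removed the mixed term, reaching $\widetilde{\mathcal O}(\epsilon^{-3}+\delta^{-5})$. With sampled Hessians that are themselves Lipschitz, Chen et al. (2026) proved that the optimal rate is $\widetilde\Theta(\epsilon^{-3}+\delta^{-3})$.

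It is natural to expect these rates to carry over to manifolds as Li's did. We show that they do not.

- **Lower bounds.** We prove a lower bound that grows with curvature and exceeds the Euclidean upper bounds by a polynomial factor. The instances satisfy both the pullback assumptions of Han and Gao and the usual intrinsic Lipschitz condition on $\mathrm{Hess}F$. To our knowledge, this is the first proof that curvature can make a smooth non-convex problem harder than its high-dimensional Euclidean counterpart.
- **Matching upper bounds.** We determine the worst-case online complexity over all complete manifolds, up to logarithms. For $\epsilon\le\delta^{5/3}$ we determine it at every curvature level.

## 2 Other related work

Curvature-free guarantees are known for gradient descent and trust regions (Boumal et al., 2019), and for variance reduction aimed at first-order points (Zhang et al., 2018). Curvature does enter the upper bounds of Sun et al. (2019) and Criscitiello and Boumal (2020). Criscitiello and Boumal (2019, Section 4) ask in general how far it should affect complexity. The curvature lower bounds we know of concern geodesically convex problems (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2023; Han, 2026).

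We borrow several Euclidean ideas. Confining noise to the first unfinished part of an instance follows Arjevani et al. (2019). Hiding sign vectors in blocks of logarithmic size, and charging a reusable sample once per block, follows Chen et al. (2026). The dyadic estimator and the separate accounting for randomly signed steps are due to Wu et al. and Chen et al. (2026). Choosing the type of step by a coin toss is from Arjevani et al. (2020). What is new here is the hard manifold, the objective and noise on it, and the geometric variance bounds.

**Table 1.** Online complexity. Assumption 1 holds throughout, and the assumptions are stated in Section 3.1.

| Regularity | Space | Complexity | Source |
|---|---|---|---|
| Assumption 2 | $\mathbb R^d$ | $\widetilde{\mathcal O}(\epsilon^{-3}+\delta^{-5})$ | Wu et al.; also Theorem 3(b) |
| Assumption 2, $\epsilon\le\delta^{5/3}$ | curvature $\ge-\kappa^2$ | $\widetilde\Theta(\epsilon^{-3}+\min\{\kappa,\delta^{-1}\}\epsilon^{-2}\delta^{-1})$ | this work |
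| Assumption 3, bounded gradient | $\mathbb R^d$, $R_x(u)=x+u$ | $\widetilde\Theta(\epsilon^{-3}+\delta^{-3})$ | Chen et al. (2026) |
| Assumption 2, or 3 with $D=\delta$ | all complete manifolds | $\widetilde\Theta(\epsilon^{-3}+\epsilon^{-2}\delta^{-2}+\delta^{-5})$ | this work |

## 3 Preliminaries

Manifolds are complete and connected, of dimension $d$. Functions are smooth, and differentiation commutes with the expectation in (1). For a retraction $R$, write $\hat f_x=f\circ R_x$ for the pullback and $T_u=\mathrm DR_x(u)$. The retraction is *second-order* if each curve $t\mapsto R_x(tu)$ has zero covariant acceleration at $t=0$. In that case $\nabla^2\hat f_x(0)=\mathrm{Hess}f(x)$. Tensor norms are operator norms. Tildes hide powers of $\log(d/(\epsilon\delta))$.

**Oracle.** Let $\omega_1,\omega_2,\dots$ be independent samples, or the $n$ indices of a finite sum. A query $(x,i)$ returns $\mathrm{grad}f(x;\omega_i)$ and $\mathrm{Hess}f(x;\omega_i)$. As in Han and Gao (2020), function values are not returned.

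An algorithm may be randomized and adaptive. It knows $\mathcal M$, may query any point, and may reuse indices. It *solves* a family of problems with $Q$ queries if, on every member, it makes at most $Q$ queries and outputs an $(\epsilon,\delta)$-second-order critical point with probability at least $2/3$.

### 3.1 Assumptions

We normalize all constants to one.

**Assumption 1 (Gap, noise and smoothness).** We have $F(x_0)-\inf F\le1$. For all $x$ and $\omega$, $\|\mathrm{grad}f(x;\omega)-\mathrm{grad}F(x)\|\le1$ and $\|\mathrm{Hess}f(x;\omega)\|\le1$.

We consider two forms of second-order regularity.

**Assumption 2 (Intrinsic regularity).** $\|\nabla\mathrm{Hess}F\|\le1$ on $\mathcal M$.

**Assumption 3 (Regularity on tangent balls).** There are a second-order retraction $R$ and an isometric vector transport $\mathcal T$ such that, for every component $f$, every $x$ and every $\|u\|\le D$,

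$$\|\nabla\hat f_x(u)-\nabla\hat f_x(0)\|\le\|u\|,\qquad\|\nabla^2\hat f_x(u)-\nabla^2\hat f_x(0)\|\le\|u\|,$$

$$\|\nabla\hat f_x(u)-\nabla\hat F_x(u)\|\le1,\qquad\|T_u^{\pm1}-\mathcal T_u^{\pm1}\|\le\|u\|/(2D).$$

Assumption 3 collects Assumptions 2–5 of Han and Gao (2020). In $\mathbb R^d$ with $R_x(u)=x+u$ the radius is irrelevant, because uniform local Lipschitz bounds are global.

## 4 Algorithm

The algorithm showing that our lower bound is tight mixes normalized gradient steps with randomly signed negative curvature steps. It takes a parameter $\beta\in[1,1/\delta]$, a retraction $R$, and linear isometries $\mathcal P_t:T_{x_{t'}}\mathcal M\to T_{x_t}\mathcal M$, all specified in Theorem 3. Here $t'$ is $t$ with its lowest nonzero binary digit set to zero.

**Algorithm 1.**

1. Replace $\epsilon$ by $\min\{\epsilon,\delta^{3/2}\}$. Set $\eta=\epsilon/50$, $p=\epsilon^2/(2\delta^3)$, $K=\lceil1000\epsilon^{-2}\rceil$ and $J=2+\log_2K$.
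2. Draw independent Bernoulli$(p)$ coins $c_0,\dots,c_{K-1}$. Let $v_0$ be the average of $\lceil J/\eta^2\rceil$ sampled gradients at $x_0$.
3. For $t=0,\dots,K-1$:
   - If $t\ge1$, put $V_t=(t-t')\epsilon+\beta\delta^2\sum_{t'\le i<t}c_i$. Draw $b_t=\lceil15JV_t/\eta^2\rceil$ fresh samples and set
   $$v_t=\mathcal P_tv_{t'}+\frac1{b_t}\sum_\omega\big(\mathrm{grad}f(x_t;\omega)-\mathcal P_t\,\mathrm{grad}f(x_{t'};\omega)\big).$$
   - If $c_t=0$, set $x_{t+1}=R_{x_t}(-\eta v_t/\|v_t\|)$, with $0/0=0$.
   - If $c_t=1$, apply Lemma 5 to the sampled Hessians at $x_t$ with $\vartheta=\delta/1000$, obtaining $w_t$. Set $x_{t+1}=R_{x_t}(\pm\delta w_t)$ with a fresh fair sign.
4. Output a uniformly random point among $x_0,\dots,x_{K-1}$.

## 5 Main results

Let $\Lambda=(C\log(e/(\epsilon\delta)))^C$ for a sufficiently large absolute constant $C$.

**Theorem 1 (Online lower bound).** Let $\epsilon,\delta\le1/\Lambda$ and $1\le\kappa\le1/\delta$. There are a manifold of dimension polynomial in $1/(\epsilon\delta)$, with sectional curvature in $[-\kappa^2,\kappa^2]$, and a family of online problems on it with the following properties.

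1. Each member satisfies Assumptions 1, 2 and 3 with $D=1/\kappa$. Its components also satisfy $\|\mathrm{grad}f\|\le1$ and $\|\nabla\mathrm{Hess}f\|\le\kappa$.
2. The number of queries needed to solve the family is at least
$$\frac1\Lambda\Big(\frac1{\epsilon^3}+\frac{\kappa}{\epsilon^2\delta}+\frac{\kappa^2}{\delta^3}\Big).$$

**Theorem 2 (Finite-sum lower bound).** Suppose in addition that $n\ge\Lambda$. Then Theorem 1 holds for finite sums of $n$ components, with the bound in part 2 replaced by $\Lambda^{-1}\kappa^2\delta^{-1}\min\{n,\delta^{-2}\}$.

**Theorem 3 (Upper bounds).** Let $\epsilon,\delta\in(0,1)$ and let Assumption 1 hold. Consider any of the following cases.

- **(a)** Assumption 2 holds and $R=\mathrm{Exp}$, or Assumption 3 holds with $D\ge\delta$. Take $\beta=1/\delta$.
- **(b)** Assumption 2 holds, $R=\mathrm{Exp}$, and the curvature is at least $-\kappa^2$, where $1\le\kappa\le1/\delta$. Take $\beta=\kappa$.
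- **(c)** Assumption 2 holds, $R=\mathrm{Exp}$, and every component has $\|\nabla\mathrm{Hess}f\|\le\rho$, where $1\le\rho\le1/\delta$. Take $\beta=\rho$.

Let $\mathcal P_t$ be parallel transport along a minimizing geodesic in (a) and (b), and along the broken geodesic traced by the iterates in (c). Then Algorithm 1, stopped at a suitable query cap, solves the problem with

$$\widetilde{\mathcal O}\Big(\frac1{\epsilon^3}+\frac\beta{\epsilon^2\delta}+\frac1{\delta^5}\Big)$$

sampled gradients and Hessian-vector products.

Combining Theorem 1 with cases (a) and (b) gives the optimal rates.

**Corollary 4.** Let $\epsilon,\delta\le1/\Lambda$ and let Assumption 1 hold. Allow dimensions up to a sufficiently large fixed power of $1/(\epsilon\delta)$.

1. Under Assumption 2, or under Assumption 3 with $D=\delta$, the worst-case online complexity over all manifolds is $\widetilde\Theta(\epsilon^{-3}+\epsilon^{-2}\delta^{-2}+\delta^{-5})$.
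2. Let $\kappa\ge1$ and $\epsilon\le\delta^{5/3}$. Under Assumption 2, the worst case over manifolds of curvature at least $-\kappa^2$ is $\widetilde\Theta(\epsilon^{-3}+\min\{\kappa,\delta^{-1}\}\epsilon^{-2}\delta^{-1})$.

For example, take Assumption 2 and $\delta=\epsilon^{3/5}$. The complexity is $\widetilde{\mathcal O}(\epsilon^{-3})$ in $\mathbb R^d$. It stays there until $\kappa$ reaches $\epsilon^{-2/5}$, then grows linearly in $\kappa$ until it equals $\epsilon^{-16/5}$. No retraction is involved in this comparison, so the gap is due to the manifold alone.

Under Assumption 3 with $D=\delta$ the gaps are larger. At $\delta=\epsilon$ the complexity rises from $\epsilon^{-3}$ to $\epsilon^{-5}$. For finite sums with $\Lambda\le n\le\delta^{-2}$, Theorem 2 forces $\widetilde\Omega(n\delta^{-3})$ queries, the cost of PRSRG's one full gradient per saddle. At $\delta=\sqrt\epsilon$ this is $n\epsilon^{-3/2}$, whereas $\widetilde{\mathcal O}(n+n^{3/4}\epsilon^{-3/2})$ queries suffice in $\mathbb R^d$ (Zhou and Gu, 2020). These larger gaps use the freedom in Assumption 3 to choose the retraction.

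## 6 High-level proof ideas

### 6.1 Lower bounds

**Curvature turns slope into a negative eigenvalue.** In the metric $ds^2+e^{2\kappa s}dz_1^2+e^{-2\kappa s}dz_2^2$ of Sol geometry, a function of $s$ has Hessian eigenvalues $\pm\kappa F'(s)$. Second-order criticality therefore forces $|F'|\le\delta/\kappa$. An algorithm can be made to travel a unit distance while $F$ drops by only $\delta/\kappa$. So a unit gap pays for $\kappa/\delta$ separate tasks.

**The metric switches the noise on.** Each task is to learn a sign vector from a gradient signal of size $\epsilon$ under unit noise, which costs about $\epsilon^{-2}$ samples. To keep the total noise bounded, only one task is active at any point. Multiplying the noise by a cutoff in $s$ would fail, because its $s$-derivative would enter the Hessian multiplied by $\kappa$. Instead we keep the noise essentially linear in separate coordinates $y$. The metric stretches the coordinates of inactive tasks, which makes their Riemannian gradients tiny.

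**Staircases hide inactive tasks.** An exact oracle reveals even a tiny gradient. We therefore replace each inactive linear function by a fine, randomly shifted staircase. It has the same mean and is locally constant at most points. The stretching makes its steep parts harmless.

### 6.2 Upper bounds

The estimator pays for the variance of gradient differences over dyadic time windows. In flat space, randomly signed steps of length $\delta$ cancel, and each adds $\mathcal O(\delta^2)$ to that variance. Curvature $-\kappa^2$ adds an outward drift of $\mathcal O(\kappa\delta^2)$ per step. With no cancellation at all, a step adds $\mathcal O(\delta)$. In case (c), the transported gradient of each component is itself nearly a martingale, so no curvature bound is needed.

## 7 Conclusion

Although a given method can have the same bound on manifolds as in $\mathbb R^d$, the optimal stochastic complexities differ. Our hard manifolds are purpose-built, and their curvature grows as the tolerances shrink. Theorem 3(b) shows that this growth is necessary for the separation under Assumption 2. We have not treated oracles that return function values, and the dependence on intermediate $\kappa$ is not fully determined when $\epsilon>\delta^{5/3}$.

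## Appendix A. Useful known results

Besides the inequalities of Hoeffding and Pinsker, we use two results.

**Lemma 5 (Oja's method; Allen-Zhu and Li, 2017; Allen-Zhu, 2018).** Let $H_1,H_2,\dots$ be i.i.d. symmetric $d\times d$ matrices with $\|H_i\|\le1$ and mean $H$. Using $\delta^{-2}\,\mathrm{polylog}(d/(\delta\vartheta))$ matrix-vector products, one can compute a vector $w$, either zero or of unit length, with the following guarantee. With probability at least $1-\vartheta$, either $w=0$ and $H\succeq-\delta I$, or $\langle w,Hw\rangle\le-\delta/2$.

**Lemma 6 (Distance comparison).** Suppose the curvature is at least $-\kappa^2$. Let $\ell=\mathrm{dist}(o,x)$ and $\|u\|\le\delta$. For a fair sign,
$$\mathbb E\,\mathrm{dist}(o,\mathrm{Exp}_x(\pm u))^2\le\ell^2+(1+\kappa\ell+\kappa\delta)\delta^2.$$

*Proof.* Toponogov's hinge theorem (Cheeger and Ebin, 1975, Theorem 2.2) bounds each distance by that of the hinge with the same sides and angle in the plane of curvature $-\kappa^2$. Only the side from $o$ to $x$ need be minimizing. In that plane, the Hessian of $\frac12\mathrm{dist}^2$ at distance $t$ is at most $\kappa t\coth(\kappa t)\le1+\kappa t$. Apply Taylor's formula and note that the linear terms cancel. ∎

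## Appendix B. The hard manifold and its regularity

The constructions in Appendices B and C take $\epsilon,\delta\le10^{-3}$ and $1\le\kappa\le1/\delta$. Put
$$q=\lceil C_0\log(1/(\epsilon\delta))\rceil,\qquad\tau=e^{-q},$$
where $C_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le C'q^{C'}Y$ for an absolute constant $C'$ that does not depend on $C_0$. The integer $m$ and the length $\lambda\in[1/\kappa,1]$ are chosen in Appendix C. Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

The manifold is $\mathbb R^{6mq}$, with coordinates $s_{kj},y_{kj},z_{kj1},\dots,z_{kj4}$ for $k\le m$ and $j\le q$. We call $k$ a *block*. Define the following functions of $s$:

$$P_k=\frac1q\sum_j\tanh^2(s_{kj}/\lambda),\qquad Q_k=\sum_{l<k}e^{q(1/2-P_l)},\qquad A_k=\Psi(2-4P_k)\,\Psi(2-2Q_k),$$

$$\chi_k=\Psi(2A_k),\qquad a_k=\tau^{\,2-2\Psi(2A_k-1)}\in[\tau^2,1].$$

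Block $k$ is *active* at a point if $A_k>0$ there.

**Lemma 7 (Gates).** At each point at most one block is active, and all derivatives of $a_k$ and $\chi_k$ vanish for the other blocks. For $1\le i\le3$, the absolute values of all $i$-th order partial derivatives of $\chi_k$ sum to $\lesssim\lambda^{-i}$. The same holds for $\log a_k$.

*Proof.* If $A_k>0$, then $P_k<1/2$. Hence $Q_l>1$ and $A_l=0$ for every $l>k$. The vanishing follows because all derivatives of $\Psi$ are zero on $(-\infty,0]$.

The sum of absolute $i$-th partials is $\lesssim\lambda^{-i}$ for $P_l$, so it is $\lesssim\lambda^{-i}Q_k$ for $Q_k$. The function $\Psi(2-2Q_k)$ vanishes with all its derivatives where $Q_k\ge1$. The chain and product rules now give the bound for $A_k$, and then for $\chi_k$ and $\log a_k$. ∎

The metric is

$$\mathsf g=\sum_{k,j}\Big(ds_{kj}^2+a_k^{-2}dy_{kj}^2+e^{2\kappa s_{kj}}dz_{kj1}^2+e^{-2\kappa s_{kj}}dz_{kj2}^2+e^{2y_{kj}/\lambda}dz_{kj3}^2+e^{-2y_{kj}/\lambda}dz_{kj4}^2\Big).$$

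Let $\Gamma$ be its Christoffel form. We write $\partial^if$ for the $i$-th coordinate derivative of $f$, with its norm measured in $\mathsf g$. Since $a_k\le1$, for a function of $(s,y)$ this norm is at most the Euclidean one. For such a function, define pointwise
$$N(f)=\kappa\max_{k,j}|\partial_{s_{kj}}f|+\lambda^{-1}\max_{k,j}a_k|\partial_{y_{kj}}f|.$$

**Lemma 8 (Geometry).** Let $f$ depend only on $(s,y)$.

1. The metric is complete, and its sectional curvatures are $\lesssim\kappa^2$ in absolute value.
2. For all $k,j$, we have $\lambda_{\min}(\mathrm{Hess}f)\le-\max\{\kappa|\partial_{s_{kj}}f|,\ a_k^2|\partial_{y_{kj}}f|/\lambda\}$.
3. We have $\|\mathrm{Hess}f\|\lesssim\|\partial^2f\|+N(f)$ and $\|\nabla\mathrm{Hess}f\|\lesssim\|\partial^3f\|+\kappa\|\partial^2f\|+\kappa N(f)$.
4. The map $R_x(u)=x+u-\frac12\Gamma_x(u,u)$ is a second-order retraction. There are an isometric transport $\mathcal T$ and a number $\bar\kappa$ with $\kappa\le\bar\kappa\lesssim\kappa$ such that, for $\|u\|\le1/(100\bar\kappa)$,
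$$\|T_u^{\pm1}-\mathcal T_u^{\pm1}\|\le7\bar\kappa\|u\|,\qquad\|\nabla^3\hat f_x(u)\|\lesssim\sup\big(\|\partial^3f\|+\kappa\|\partial^2f\|\big).$$

*Proof.* Write $\mathsf g=\sum_\alpha e^{2\varphi_\alpha}dx_\alpha^2$, and take components $u_\alpha$ in the orthonormal frame $e^{-\varphi_\alpha}\partial_\alpha$. Each $\varphi_\alpha$ depends only on $(s,y)$. By Lemma 7, the $\varphi_\alpha$ have a common Euclidean Lipschitz constant $\bar\kappa$ with $\kappa\le\bar\kappa\lesssim\kappa$, and $\|\partial^2\varphi_\alpha\|\lesssim\kappa^2$.

Let $S_u=\mathrm{diag}(d\varphi_\alpha(u))$, so that $\|S_u\|\le\bar\kappa\|u\|$. The Koszul formula gives

$$\langle\Gamma(u,w),v\rangle=\langle S_uw,v\rangle+\langle S_wu,v\rangle-\langle S_vu,w\rangle,\qquad\|\Gamma\|\le3\bar\kappa.\tag{2}$$

*Part 1.* On a curve of finite length, $(s,y)$ stays bounded because $a_k\le1$. The coefficients of the $dz^2$ terms are then bounded below, so $z$ stays bounded too. This proves completeness. For orthonormal $u,v$, the sectional curvature is

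$$(\partial_u\partial_v\mathsf g)(u,v)-\tfrac12(\partial_u^2\mathsf g)(v,v)-\tfrac12(\partial_v^2\mathsf g)(u,u)+\|\Gamma(u,v)\|^2-\langle\Gamma(u,u),\Gamma(v,v)\rangle.$$

In the frame, $\partial_u\partial_v\mathsf g$ is diagonal with entries $2\partial^2\varphi_\alpha(u,v)+4d\varphi_\alpha(u)d\varphi_\alpha(v)$. Every term is therefore $\lesssim\kappa^2$.

*Part 2.* Let $g=\mathrm{grad}f$. Its frame components are $\partial_{s_{kj}}f$ and $a_k\partial_{y_{kj}}f$, and it has no $z$-components. By (2),

$$\mathrm{Hess}f(u,u)=\partial^2f(u,u)+\sum_\alpha d\varphi_\alpha(g)u_\alpha^2+2\sum_k da_k(u)\sum_j(\partial_{y_{kj}}f)\,u_{y_{kj}}.\tag{3}$$

For the $z$-coordinates, $d\varphi_\alpha(g)$ takes the values $\pm\kappa\partial_{s_{kj}}f$ and $\pm a_k^2\partial_{y_{kj}}f/\lambda$. Evaluate (3) on the corresponding frame vectors.

*Part 3.* The remaining nonzero diagonal coefficients in (3) are $-\sum_{l,j}(\partial_{s_{lj}}\log a_k)\,\partial_{s_{lj}}f$. By Lemma 7, all diagonal coefficients are thus $\lesssim N(f)$. Only the active block contributes to the last sum in (3), which is $\lesssim N(f)\|u\|^2$. This proves the first bound.

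For the second, fix $x$ and write $f=f_1+f_2$, where $f_1$ is linear in the coordinates and $df_2(x)=0$. At $x$, the tensor $\nabla\mathrm{Hess}f_2$ equals $\partial^3f$ minus three terms of the form $\partial^2f(\Gamma(\cdot,\cdot),\cdot)$. Its norm is $\lesssim\|\partial^3f\|+\kappa\|\partial^2f\|$.

For $f_1$, the coordinate partials in (3) are constant. Differentiating the frame matrix of $\mathrm{Hess}f_1$ along a unit vector therefore acts only on $a_k^2$, $\partial\log a_k$ and $da_k$. By Lemma 7, the result has norm $\lesssim N(f)/\lambda\le\kappa N(f)$.

Finally, a field $U$ with constant frame components has $\nabla_vU=\Gamma(v,U)-S_vU$. So the connection terms add at most $8\bar\kappa\|\mathrm{Hess}f_1\|\lesssim\kappa N(f)$.

*Part 4.* The curve $R_x(tu)$ has coordinate acceleration $-\Gamma_x(u,u)$, so its covariant acceleration vanishes at $t=0$. Let $\mathcal T$ preserve frame components. In the frames at $x$ and $R_x(u)$,
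$$T_u=\mathrm{diag}\big(e^{\varphi_\alpha(R_x(u))-\varphi_\alpha(x)}\big)\big(I-\Gamma_x(u,\cdot)\big).$$
Each exponent is at most $2\bar\kappa\|u\|$ in absolute value. Hence this matrix is within $6\bar\kappa\|u\|$ of $I$, and its inverse is within $7\bar\kappa\|u\|$ of $I$. Since $R_x$ is quadratic,
$$\nabla^3\hat f_x(u)[w,w,w]=\partial^3f[T_uw,T_uw,T_uw]-3\,\partial^2f[T_uw,\Gamma_x(w,w)].$$
The norms at $x$ and $R_x(u)$ agree within a factor of two. Polarization gives the last bound. ∎

## Appendix C. Proof for the lower bounds

We use one of two parameter choices.

- **Choice I**, available if $\epsilon\le\delta/\sqrt\kappa$: take $\lambda=1$, $\mu=\epsilon$ and $\gamma=\min\{\epsilon,\delta/\kappa\}$.
- **Choice II**, always available: take $\lambda=1/\kappa$ and $\mu=\gamma=\delta/\kappa$.

Set $r=\gamma\lambda/\mu$ and $m=\lceil1/(\gamma\lambda)\rceil$. Direct substitution shows that both choices satisfy

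$$\frac1\kappa\le r\le\lambda\le1,\qquad\frac{\gamma\lambda}{r^2}\le\delta,\qquad\min\Big\{\epsilon,\frac\delta\kappa\Big\}\le\gamma\le\frac\delta\kappa,\qquad\min\{\epsilon,\delta\lambda\}\le\mu\le\delta\lambda.\tag{4}$$

In particular $\gamma\le\mu$. Fix a bias $\nu\in[\mu/\lambda,10^{-3}]$ and let $B=\lfloor10^{-6}\nu^{-2}\rfloor\ge1$.

The numbers $m$, $B$, $\kappa$ and $1/\gamma$ are polynomially bounded in $1/(\epsilon\delta)$. So for large $C_0$, any fixed polynomial in them and $q$ is much smaller than $e^{q/80000}$. We use this without further comment.

The hidden parameter is $\theta\in\{\pm1\}^{m\times q}$. Let $h(t)=\int_{-\infty}^t\Psi(8t_1-1)\,dt_1$. Then $h=0$ on $(-\infty,1/8]$, $0\le h'\le1$, and $h'=1$ on $[1/4,\infty)$. Define

$$\Xi_k=\frac1q\sum_j\theta_{kj}\Big(10\tanh\frac{s_{kj}}\lambda+\tanh\frac{y_{kj}}r\Big),$$

$$F_0=\gamma\lambda\sum_k\Big[\sum_j\Big(\log\cosh\frac{s_{kj}}\lambda+2\log\cosh\frac{y_{kj}}r\Big)-q\,h(\Xi_k)\Big].$$

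Let $\varsigma$ be the $1$-periodic, mean-zero function that equals $\Psi(t/\tau)-t$ plus a constant on $[0,1]$. It is smooth, $|\varsigma^{(i)}|=\mathcal O(\tau^{-i})$ for $0\le i\le3$, and $\varsigma'=-1$ outside $[0,\tau]+\mathbb Z$.

A sample $\omega$ consists of signs $\zeta_{kj}\in\{\pm1\}$ with mean $\nu\theta_{kj}$ and phases $\phi_{kj}$ uniform on $[0,1)$, all independent. Its component is

$$f(x;\omega)=F_0(x)-\frac\mu\nu\sum_{k,j}\zeta_{kj}Y_{kj},\qquad Y_{kj}=y_{kj}+(1-\chi_k)\,\tau\,\varsigma\Big(\frac{y_{kj}}\tau+\phi_{kj}\Big).\tag{5}$$

We call $\mathcal E_\omega=\frac\mu\nu\sum\zeta_{kj}(Y_{kj}-y_{kj})$ the *mask*. An objective is *admissible* if
$$F=F_0-\mu\sum\tilde\theta_{kj}y_{kj}-\mathcal E,$$
where $|\tilde\theta_{kj}-\theta_{kj}|\le1/200$ and $\mathcal E$ is zero or an average of masks. The expectation of (5) is admissible, with $\tilde\theta=\theta$ and $\mathcal E=0$. The starting point is $x_0=0$.

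### C.1 Proof for main Theorems

*Proof of Theorem 1.* Use Choice I when it is available, and Choice II otherwise. Take $\nu=\mu/\lambda$. By Lemmas 10 and 11 below, finding an $(\epsilon/100,\delta/100)$-second-order critical point needs at least
$$mB\ge\frac{\lambda}{2\cdot10^6\,\gamma\mu^2}$$
queries. The quantity $\lambda/(\gamma\mu^2)$ equals $\max\{\epsilon^{-3},\kappa\epsilon^{-2}\delta^{-1}\}$ under Choice I and $\kappa^2\delta^{-3}$ under Choice II. In each case it is the largest of the three terms in the theorem.

Lemmas 8 and 9 give the required regularity up to polylogarithmic factors, which we now remove by scaling. Given the target $(\epsilon,\delta,\kappa)$, let $L=(C_1\log(e/(\epsilon\delta)))^{C_1}$. Run the construction with
$$\epsilon_1=100L^2\epsilon,\qquad\delta_1=100L^3\delta,\qquad\kappa_1=\min\{\kappa,1/\delta_1\}\ge\kappa/(100L^3).$$
Enlarging the tolerances only decreases $q$. So for large $C_1$, the number $L$ exceeds all the factors hidden in those lemmas by any desired constant. For large $C$ we also have $\epsilon_1,\delta_1\le10^{-3}$.

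Multiply the metric by $L^2$ and divide all functions by $L$. This has the following effects:

- norms of $i$-th derivatives are divided by $L^{i+1}$;
- sectional curvatures are divided by $L^2$;
- the radius in Lemma 8(4) is multiplied by $L$, and its transport constant is divided by $L$.

Part 1 follows. An $(\epsilon,\delta)$-second-order critical point of the scaled problem is an $(\epsilon_1/100,\delta_1/100)$-second-order critical point of the unscaled one. The bound therefore loses only a fixed power of $L$, which proves part 2. ∎

*Proof of Theorem 2.* Use Choice II with $\nu=\max\{\delta,10^3\sqrt{q/n}\}$. This is at most $10^{-3}$ because $n\ge\Lambda$. Draw $\theta$ uniformly, and then draw $n$ independent components (5). By Hoeffding's inequality, their average is admissible except with probability $2mq\,e^{-n\nu^2/80000}\le1/100$. Let the family consist of all admissible draws.

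By Lemma 10, an algorithm solving this family at tolerances $(\epsilon/100,\delta/100)$ outputs a point with every $\Xi_k\ge1/4$, with probability at least $0.99\cdot2/3$. It is also an online algorithm that uses only the first $n$ samples. Lemma 11 therefore forces at least $mB\gtrsim\kappa^2\delta^{-1}\min\{n,\delta^{-2}\}$ queries. Lemma 9 and the same scaling finish the proof. ∎

### C.2 Proof for key Lemmas

**Lemma 9 (Regularity).** Every component satisfies $\|\mathrm{grad}f\|\lesssim1$, $\|\mathrm{Hess}f\|\lesssim1$ and $\|\nabla\mathrm{Hess}f\|\lesssim\kappa$. The first three derivatives of $\hat f_x$ are $\lesssim1$ on the ball of radius $1/(100\bar\kappa)$. Every admissible $F$ satisfies $\|\nabla\mathrm{Hess}F\|\lesssim1$ and $F(0)-\inf F\lesssim1$.

*Proof.* We start with the mask. Where $A_k\ge1/2$, the function $1-\chi_k$ vanishes with all its derivatives. Elsewhere $a_k=\tau^2$, so a unit vector has $y_{kj}$-coordinate at most $\tau^2$. This cancels the factor $\tau^{-2}$ produced by each $y_{kj}$-derivative. With Lemma 7 we obtain

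$$\|\partial^i\mathcal E_\omega\|\lesssim m\tau\kappa^i,\qquad\text{and hence}\qquad\|\partial^i\mathcal E_\omega\|\le\gamma/200\quad(0\le i\le3).\tag{6}$$

Next, $|\partial_{s_{kj}}F_0|\le11\gamma$ and $|\partial_{y_{kj}}F_0|\le3\mu$. The higher derivatives of $F_0$ are block diagonal, so $\|\partial^iF_0\|\lesssim\gamma\lambda/r^i$ for $i=2,3$. Using (4), (6) and $\mu/\nu\le\lambda$, we get
$$\|\partial^2f\|,\ \|\partial^2F\|\lesssim\delta,\qquad\|\partial^3f\|,\ \|\partial^3F\|\lesssim\kappa\delta,\qquad N(f)\lesssim1,\qquad N(F)\lesssim\delta.$$

Since $\sum_ka_k^2\le1+m\tau^4\le2$ and $m\gamma^2\le2$, we also have $\|\mathrm{grad}f\|\lesssim1$. The remaining derivative bounds follow from Lemma 8(3), Lemma 8(4) and $\kappa\delta\le1$. For the first two pullback derivatives, integrate from $u=0$.

Finally, $2\log\cosh v-2|v|\ge-2\log2$ and $h(\Xi_k)\le11$. Since $\mu r=\gamma\lambda$ and $m\gamma\lambda\le2$, the gap is at most $13mq\gamma\lambda+1\le27q$. ∎

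**Lemma 10 (Critical points determine every block).** If $F$ is admissible and $x$ is an $(\epsilon/100,\delta/100)$-second-order critical point, then $\Xi_k(x)\ge1/4$ for all $k$.

*Proof.* Put $p_{kj}=\theta_{kj}\tanh(s_{kj}/\lambda)$ and $p'_{kj}=\theta_{kj}\tanh(y_{kj}/r)$. The gradient condition, Lemma 8(2) and (4) give $|\partial_{s_{kj}}F|\le\gamma/100$. Allowing for the mask by (6),

$$\big|p_{kj}-10h'(\Xi_k)(1-p_{kj}^2)\big|\le1/50.\tag{7}$$

In particular $p_{kj}\ge-1/50$. Each block falls into one of two cases.

- If $\Xi_k\ge1/4$, then $h'(\Xi_k)=1$. By (7), $10(1-p_{kj}^2)\le1.02$, so $P_k\ge0.8$.
- If $\Xi_k<1/4$, then $\frac1q\sum_jp_{kj}<1/8$, because $p'_{kj}\ge-1$. Hence $P_k\le\frac1q\sum_j|p_{kj}|<1/8+2/50<1/4$.

Suppose the second case occurs, and let $k$ be the first such block. Then $Q_k\le me^{-0.3q}\le1/2$, so $A_k=1$ and $a_k=1$. The gradient condition, Lemma 8(2) and (4) now give $|\partial_{y_{kj}}F|\le\mu/100$. Allowing for the mask and for $\tilde\theta-\theta$,
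$$\big|2p'_{kj}-1-h'(\Xi_k)(1-p_{kj}'^{\,2})\big|\le1/50.$$
Thus $p'_{kj}\ge0.49$ for every $j$. This gives $\Xi_k\ge-10/50+0.49>1/4$, a contradiction. ∎

**Lemma 11 (Information).** Let $\theta$ be uniform. An algorithm making fewer than $mB$ queries to independent samples of (5) outputs a point with all $\Xi_k\ge1/4$ with probability at most $1/50$.

*Proof.* Call the signs and phases of sample $i$ in block $k$ the *cell* $(i,k)$. We run the algorithm in an auxiliary experiment with the following rules.

- A query $(x,i)$ *exposes* the cell $(i,k)$ if block $k$ is active at $x$. By Lemma 7, it exposes at most one cell.
- A block is *open* once $B$ of its cells have been exposed.
- The reply is computed from (5) after two deletions. We delete $h(\Xi_k)$ for every block that was not open before the query. We also delete the terms $\zeta_{kj}Y_{kj}$ of every cell that is still unexposed.

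Consider two events in this experiment.

- **(E1)** At some query $(x,i)$, an unexposed cell $(i,k)$ has $y_{kj}/\tau+\phi_{kj}\in[0,\tau]+\mathbb Z$ for some $j$.
- **(E2)** Some query point or the output, chosen while a block $k$ is not open, has $\Xi_k>1/8$.

Outside these events, every deleted term has zero first and second derivatives at the query point. For $h(\Xi_k)$, this is because $h$ is flat on $(-\infty,1/8]$. For an unexposed cell, $\chi_k$ vanishes with all its derivatives and $\varsigma'=-1$ nearby. By induction, the auxiliary and true runs then coincide.

With fewer than $mB$ queries, some block never opens. Outside (E2), the output has $\Xi_k\le1/8$ in that block. It remains to bound each event by $1/100$.

Auxiliary replies do not depend on unexposed phases, so those phases are uniform given the history. Hence $\Pr(\mathrm{E1})\le mB\cdot mq\tau\le1/100$.

For (E2), generate the signs as follows, which does not change their law. Each block has an i.i.d. list of sign vectors, and each newly exposed cell takes the next vector on that list.

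Fix $k$. Let $\mathcal G$ be generated by the first $B$ vectors on list $k$, all other lists, all $\theta_l$ with $l\ne k$, all phases, and the algorithm's random seed. The points chosen before block $k$ opens are determined by $\mathcal G$.

Given $\mathcal G$, the $\theta_{kj}$ are independent. Their conditional means $\bar\theta_j$ are i.i.d. across $j$. By Bayes' rule, $\mathbb E|\bar\theta_j|$ is the total variation distance between $B$ signs of mean $\nu$ and $B$ signs of mean $-\nu$. The relative entropy for one sign is $\nu\log\frac{1+\nu}{1-\nu}\le4\nu^2$. Pinsker's inequality gives
$$\mathbb E|\bar\theta_j|\le\nu\sqrt{2B}<1/400.$$
By Hoeffding's inequality, $\frac1q\sum_j|\bar\theta_j|\le1/200$ except with probability $e^{-q/80000}$.

At a $\mathcal G$-measurable point, $\Xi_k=\frac1q\sum_j\theta_{kj}w_j$ with $\mathcal G$-measurable weights $|w_j|\le11$. On the event above, its conditional mean is at most $11/200<1/16$. By Hoeffding's inequality again, it exceeds $1/8$ with conditional probability at most $e^{-q/80000}$.

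There are $m$ blocks and at most $mB$ points. Hence $\Pr(\mathrm{E2})\le m(mB+1)e^{-q/80000}\le1/100$. ∎

## Appendix D. Proof for the upper bounds

### D.1 Proof for main Theorem

*Proof of Theorem 3.* Replacing $\epsilon$ in step 1 adds at most $\delta^{-9/2}+\beta\delta^{-4}\le2\delta^{-5}$ to the claimed bound. So assume $\epsilon\le\delta^{3/2}$, which gives $p\le1/2$ and $\eta\le\delta$.

Write $g_t=\mathrm{grad}F(x_t)$, $H_t=\mathrm{Hess}F(x_t)$ and $e_t=v_t-g_t$. In all three cases, for $\|u\|\le\delta$,

$$F(R_{x_t}(u))-F(x_t)\le\langle g_t,u\rangle+\min\Big\{\tfrac12\|u\|^2,\ \tfrac12\langle H_tu,u\rangle+\tfrac16\|u\|^3\Big\}.\tag{8}$$

**Estimation error.** Let $\xi_\omega=\mathrm{grad}f(\cdot;\omega)-\mathrm{grad}F$. Then
$$e_t=\mathcal P_te_{t'}+\frac1{b_t}\sum_\omega\big(\xi_\omega(x_t)-\mathcal P_t\xi_\omega(x_{t'})\big).$$
Given the past and all coins, the summands are independent with mean zero. The batch size depends only on the coins. Lemma 12 below therefore gives $\mathbb E\|e_t\|^2\le\mathbb E\|e_{t'}\|^2+\eta^2/J$. Also $\mathbb E\|e_0\|^2\le\eta^2/J$. The chain $t,t',t'',\dots,0$ has at most $J$ elements, so $\mathbb E\|e_t\|\le\eta$.

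**Descent.** Let $\pi_t=\Pr(\|g_t\|>\epsilon)$ and $\pi'_t=\Pr(\lambda_{\min}(H_t)<-\delta)$. The coin $c_t$ is independent of $(x_t,v_t)$.

By (8), a gradient step lowers $F$ by at least $\eta(\|g_t\|-2\|e_t\|)-\eta^2/2$. The expectation of this is at least $\eta\epsilon\pi_t-\frac52\eta^2$.

In a curvature step, the sign cancels the linear term of (8) in expectation. If Lemma 5 succeeds and $w_t\ne0$, the expected decrease is at least $\delta^3/4-\delta^3/6=\delta^3/12$. If it fails, the expected increase is at most $\delta^2$. Overall, the expected decrease is at least $\delta^3(\pi'_t/12-1/500)$.

Weighting the two kinds of step by $1-p$ and $p$ gives
$$\mathbb E[F(x_t)-F(x_{t+1})]\ge\epsilon^2\Big(\frac{\pi_t+\pi'_t}{100}-\frac1{500}\Big).$$
Summing over $t$ and using the unit gap yields $\frac1K\sum_t(\pi_t+\pi'_t)\le0.3$. So the output fails with probability at most $0.3$.

**Cost.** At most $K/2^i$ indices have $t-t'=2^i$, so $\sum_{1\le t<K}(t-t')\le KJ$. Hence
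$$\mathbb E\sum_{t\ge1}b_t\le K+\frac{15J^2K}{\eta^2}(\epsilon+\beta p\delta^2)=\widetilde{\mathcal O}\Big(\frac1{\epsilon^3}+\frac\beta{\epsilon^2\delta}\Big).$$
The initial batch costs $\widetilde{\mathcal O}(\epsilon^{-2})$. The curvature searches cost $\widetilde{\mathcal O}(pK\delta^{-2})=\widetilde{\mathcal O}(\delta^{-5})$ in expectation. Cap the number of queries at $30$ times the bound on its expectation. By Markov's inequality, the total failure probability is at most $0.3+1/30=1/3$. ∎

### D.2 Proof for key Lemma

**Lemma 12 (Variance over a window).** Let $\omega$ be a fresh sample. In each case of Theorem 3, conditionally on the coins,
$$\mathbb E\|\xi_\omega(x_t)-\mathcal P_t\xi_\omega(x_{t'})\|^2\le15V_t.$$

*Proof.* Assumption 1 gives $\|\xi_\omega\|\le1$ and $\|\nabla\xi_\omega\|\le2$. Put $\ell_i=\mathrm{dist}(x_{t'},x_i)$. In cases (a) and (b), the squared norm in the lemma is thus at most $4\min\{1,\ell_t^2\}$.

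*Case (a).* A step $u$ moves a distance of at most $2\|u\|$. Under Assumption 3 this is because $\|T_u\|\le3/2$ on the ball. Since $\beta\delta^2=\delta$, we get $\ell_t\le2V_t$. Therefore $4\min\{1,\ell_t^2\}\le4\ell_t\le8V_t$.

*Case (b).* Let $\psi_i=\sqrt{1+\ell_i^2}-1$. A gradient step increases $\psi_i$ by at most $\eta$. By Lemma 6 and concavity of the square root, a curvature step increases it in conditional expectation by at most
$$\frac{(1+\kappa\ell_i+\kappa\delta)\delta^2}{2\sqrt{1+\ell_i^2}}\le\frac32\kappa\delta^2.$$
So $\mathbb E\psi_t\le\frac32V_t$. The claim follows from $4\min\{1,\ell_t^2\}\le10\psi_t$.

*Case (c).* Fix $\omega$. Let $Z_i$ be $\xi_\omega(x_i)$, transported back to $x_{t'}$ along the trajectory, minus $\xi_\omega(x_{t'})$. Then $Z_{t'}=0$ and $\|Z_i\|\le2$, and a step $u$ changes $Z_i$ by at most $2\|u\|$. A gradient step therefore increases $\|Z_i\|^2$ by at most $8\eta+4\eta^2\le\epsilon$.

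For a curvature step, apply Taylor's formula along the geodesic, using $\|\nabla^2\xi_\omega\|\le2\rho$. The sign cancels the linear term, so the conditional mean of $Z_{i+1}-Z_i$ has norm at most $\rho\delta^2$. Hence $\mathbb E\|Z_i\|^2$ increases by at most $4\rho\delta^2+4\delta^2\le8\rho\delta^2$. Summing over the window gives $\mathbb E\|Z_t\|^2\le8V_t$. ∎
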